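# A Short Proof of the Corrected Sigmoidic Convergence Theorem: Application to the Transportation Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof, with a necessary correction, of the theorem of Culioli and Protopopescu on their sigmoidic algorithm. It concerns feasible linear programs with non-negative constraint data and no zero column, solved with a small step. If some feasible point is strictly positive, the iterates converge to a primal-dual feasible pair whose duality gap is linearly bounded by the temperature. The original statement omits this positivity condition and is false as printed. We determine exactly when its conclusions hold and prove them in all those cases, without its rank assumption. The proof uses one Taylor expansion and one comparison of signs.

## 1. INTRODUCTION

In 1988, Culioli and Protopopescu [1] proposed to solve linear programs by a two-line iteration built on the sigmoid function. Their theorem asserts that the primal and dual iterates converge, that both limits are feasible, and that the duality gap is at most proportional to a temperature $T$. Their proof goes through the spectrum of a Gram matrix, the contraction principle, a Lyapunov function for a differential equation, and a transcendental equation.

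We know of no other published proof of this particular theorem. However, the iteration belongs to two well-studied families, dual ascent [2,3] and mirror descent [4,5], and their methods are the natural competitors today. Compared with the usual arguments for these families, ours needs neither a prior existence proof for a dual minimizer nor a Bregman distance. Once the constraint residual tends to zero, convergence follows from the fact that orthogonal vectors cannot agree in sign on the whole support of one of them. The Appendix makes the comparison precise.

The ingredients have precedents. The descent inequality is the classical one for gradient methods. The primitive of the sigmoid was used for linear inequalities by Chen and Mangasarian [6]. Strict feasibility is a familiar hypothesis in entropic linear programming [7], and related error bounds for Fermi–Dirac regularization appear in [8]. The sign comparison is the device used by Stewart [9] to bound scaled projections, and it is akin to Duffin's uniqueness argument for monotone networks [10]. Our contribution is to apply it to the cluster points of the iteration and to obtain the exact scope of the theorem. No cited result is used in the proof.

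The statement in [1] cannot be proved as printed, because it has counterexamples. We prove it in every instance in which it is true, with a gap bound at least as good as the original one.

Section 2 contains the theorem and its proof. Section 3 treats the Transportation Problem, and Section 4 gives the counterexamples and the exact scope.

## 2. THE SIGMOIDIC ALGORITHM

### 2.1. The Linear-Programming Problem

Let $A=[a_j^i]$ be an $m\times n$ matrix with columns $a^1,\dots,a^n$ and transpose $A'$. The primal and dual problems are

$$\max\{\langle c,x\rangle : Ax=b,\ x\ge 0\},\qquad \min\{\langle b,p\rangle : A'p\ge c\}.$$

The word *feasible*, used alone, refers to the primal problem. We use the Euclidean norm and the associated operator norm.

### 2.2. The Algorithm

Fix $T>0$ and put

$$g(t)=\frac1{1+e^{-t/T}},\qquad s(t)=T\log(1+e^{t/T}).$$

Three properties follow directly from these formulas.

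(S1) $g$ is an increasing bijection from $\mathbb R$ onto $(0,1)$, with $g(0)=1/2$ and $g(t)\le e^{t/T}$.

(S2) $g'=g(1-g)/T\le 1/(4T)$.

(S3) $s'=g$ and $s(t)\ge\max(t,0)$.

Given bounds $X_i\ge0$, write $y(p)=c-A'p$ and $x_i(p)=X_i\,g(y_i(p))$. From any starting vector $p^0$, the algorithm computes

$$y^k=y(p^k),\qquad x^k=x(p^k),\qquad p^{k+1}=p^k+\varepsilon\,(Ax^k-b). \tag{1}$$

Our $x^k$ is called $x^{k+1}$ in [1]. A vector $p$ is dual feasible exactly when $y(p)\le0$.

### 2.3. Analysis of the Algorithm

The assumptions below are those of [1], where the existence of a solution is a standing hypothesis. We drop the condition $\operatorname{rank}A=m$ and make "$\varepsilon$ small enough" explicit.

**Theorem.** *Assume that:*

- *$A$ and $b$ are non-negative, and the primal problem is feasible;*
- *no column of $A$ is zero, and $X_i=2\max_j\{b_j/a_j^i : a_j^i\ne0\}$;*
- *$\varepsilon>0$ and $\varepsilon L<2$, where $L=\|A\operatorname{diag}(X_i)A'\|/(4T)$.*

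*Let $I=\{i: X_i>0\}$. Then, for every $c$ and $p^0$:*

*(i) $x^k$ converges to a feasible point $\hat x$.*

*(ii) $p^k$ converges to a finite vector $\hat p$ if and only if*

$$\text{some feasible } z \text{ has } z_i>0 \text{ for all } i\in I. \tag{P}$$

*(iii) For each $i\in I$, $y_i^k$ has a limit in $[-\infty,0]$.*

*(iv) The gap $\langle b,p^k\rangle-\langle c,x^k\rangle$ has a limit in $\big[0,\ \frac Te\sum_iX_i\big]$.*

*In particular, if some feasible point is strictly positive, then $I$ contains every index, both sequences converge, $\hat x$ is feasible, $\hat p$ is dual feasible, and*

$$0\le\langle b,\hat p\rangle-\langle c,\hat x\rangle\le \frac Te\sum_iX_i\le T\,\frac ne\max_iX_i .$$

The last expression is the bound obtained in [1].

**Proof.**

**Convergence.** Every feasible $z$ satisfies $a_j^iz_i\le b_j$, hence

$$0\le z_i\le X_i/2. \tag{2}$$

Fix a feasible $z$. By (2) and (S3), $X_is(t)-z_it\ge z_i(2\max(t,0)-t)=z_i|t|$. Therefore

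$$F(p):=\sum_i\big[X_i\,s(y_i(p))-z_i\,y_i(p)\big]\ \ge\ \sum_i z_i\,|y_i(p)|\ \ge\ 0. \tag{3}$$

The gradient of $F$ is $b-Ax(p)$. Its Hessian is $A\operatorname{diag}(X_i\,g'(y_i(p)))A'$, which has norm at most $L$ by (S2). Taylor's formula gives

$$F(p^{k+1})\le F(p^k)-\varepsilon\Big(1-\frac{\varepsilon L}2\Big)\|Ax^k-b\|^2. \tag{4}$$

Since $F\ge0$, it follows that $Ax^k\to b$.

*Result (i).* The sequence $x^k$ is bounded and non-negative, so it has cluster points, and they are all feasible. Suppose that two of them differ by $u\neq0$. Then $Au=0$. Take $x^k$ near the first and $x^l$ near the second, so that $x_i^k-x_i^l$ has the sign of $u_i$ whenever $u_i\ne0$. Since $x_i$ is a non-decreasing function of $y_i$, the difference $y_i^k-y_i^l$ has that sign too. Thus

$$0<\langle u,\,y^k-y^l\rangle=\langle Au,\,p^l-p^k\rangle=0, \tag{5}$$

a contradiction. Hence $x^k$ converges to a feasible $\hat x$. Consequently, with the convention $g^{-1}(0)=-\infty$,

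$$y_i^k\ \to\ \hat y_i:=g^{-1}(\hat x_i/X_i)\qquad(i\in I). \tag{6}$$

*Result (ii).* If $p^k\to\hat p$, then $z=\hat x=x(\hat p)$ satisfies (P).

Conversely, take $z$ as in (P). By (3) and (4), $z_i|y_i^k|\le F(p^0)$, so the limits (6) are finite. Both $x_i^k$ and $z_i$ vanish for $i\notin I$. Hence every step $\varepsilon A(x^k-z)$, and with it $p^k-p^0$, lies in the span of the columns $a^i$, $i\in I$. The inner products $\langle a^i,p^k-p^0\rangle=y_i^0-y_i^k$ with these spanning vectors converge, so $p^k$ converges.

**Optimality.**

*Result (iii).* By (2), $\hat x_i/X_i\le1/2=g(0)$, so $\hat y_i\le0$.

*Result (iv).* Since $b=A\hat x$,

$$\langle b,p^k\rangle-\langle c,x^k\rangle=\langle c,\hat x-x^k\rangle-\langle\hat x,y^k\rangle\ \to\ \sum_{i:\ \hat x_i>0}\hat x_i\,|\hat y_i| .$$

In each term of this sum, $\hat y_i=-Tt$ for some finite $t\ge0$. By (S1), $\hat x_i|\hat y_i|\le TX_i\,te^{-t}\le TX_i/e$. ∎

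**Remark.** The signs of $A$ and $b$ and the formula for $X_i$ enter only through (2). The theorem therefore holds for any feasible program and any bounds $X_i$ such that all feasible points satisfy (2). Also, $L$ may be replaced by the supremum over $p$ of the norm of the Hessian of $F$. That norm is the quantity $l_1$ in the step condition $\varepsilon<2/l_1$ of [1].

## 3. APPLICATION TO THE TRANSPORTATION PROBLEM

Consider positive stocks $S_1,\dots,S_N$ and positive demands $D_1,\dots,D_M$ with common total $Q$. One minimizes $\sum c_{ij}x_{ij}$ over $x\ge0$, subject to $\sum_jx_{ij}=S_i$ and $\sum_ix_{ij}=D_j$. These $N+M$ equations are linearly dependent, so the rank assumption of [1] fails unless one is removed. Our theorem applies to them as they stand, with cost vector $-c$.

Take $X_{ij}=2\min(S_i,D_j)$, as the Remark allows. This is twice the bound used in Section 3 of [1], and the factor 2 ensures (2). The point $z_{ij}=S_iD_j/Q$ is feasible and strictly positive. The symmetric non-negative matrix $A\operatorname{diag}(X_{ij})A'$ has row sums $2\sum_jX_{ij}$ and $2\sum_iX_{ij}$, all at most $4Q$. Thus $L\le Q/T$.

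For $0<\varepsilon<2T/Q$, the shipments and the prices therefore converge to a primal-dual feasible pair. By weak duality, the cost of the limiting shipment exceeds the minimum by at most $(T/e)\sum X_{ij}$.

## 4. SCOPE OF THE ORIGINAL STATEMENT

Both examples below satisfy every assumption of [1], including the rank condition.

### 4.1. Example 1: the Dual Iterates May Diverge

Take the constraints $x_1+x_2=1$ and $x_1=1$, with any cost. Then $X_1=X_2=2$, and the only feasible point is $(1,0)$. If $p^k$ had a finite limit $\hat p$, then by (1) the strictly positive vector $x(\hat p)$ would be feasible. So $p^k$ diverges for every $\varepsilon>0$, $T>0$ and $p^0$.

This locates the gap in the proof in [1]. The Jacobian of the iteration is shown there to have norm less than 1 at each point. That norm can approach 1 at infinity, so the contraction principle does not apply.

### 4.2. Example 2: a Zero Bound May Prevent Dual Feasibility

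Maximize $x_1$ subject to $x_1=0$. Then $X_1=0$ and $p^k=p^0$ for all $k$. If $p^0=0$, the limit violates the dual constraint $p\ge1$.

### 4.3. There Are No Other Obstructions

**Corollary.** *Under the assumptions of the Theorem, the conclusions of [1] (convergence of both sequences, feasibility of both limits, and the gap bound) all hold if and only if (P) holds and $y_i^0\le0$ for every $i\notin I$.*

**Proof.** Condition (P) is necessary by (ii), so assume it. By the Theorem, only the dual constraints with $i\notin I$ remain to be examined. Let $i\notin I$ and $a_j^i>0$. Then $b_j=0$, so (P) forces $a_j^h=0$ for all $h\in I$. Hence $(Ax^k-b)_j=0$, and $p_j^k$ never moves. Thus $y_i^k=y_i^0$ for all $k$, and the $i$-th dual constraint holds at $\hat p$ exactly when it holds at $p^0$. ∎

If all the $b_j$ are positive, $I$ contains every index, and the criterion is simply the existence of a strictly positive feasible point.

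## 5. CONCLUSIONS

The corrected theorem follows from the lower bound (3), the descent inequality (4) and the sign comparison (5). The argument deals directly with the discrete iteration and needs no rank condition. Under the assumptions of the Theorem, the primal iterates converge and the gap bound holds in the limit even when the dual iterates diverge.

## APPENDIX

For this comparison, suppose that all $X_i>0$, and introduce the Fermi–Dirac entropy

$$h(x)=T\sum_i\big[x_i\log x_i+(X_i-x_i)\log(X_i-x_i)\big].$$

### A.1. Connection with Dual Gradient Methods

Up to a constant, $F$ is the dual function for maximizing $\langle c,x\rangle-h(x)$ subject to $Ax=b$, and (1) is gradient descent on $F$. The usual argument first shows that $F$ has a minimizer. It then combines (4) with strict convexity, or uses the non-expansiveness of the gradient step, to obtain convergence to a minimizer.

That argument is also fairly short, but it applies only under (P), since otherwise no minimizer exists. Section 2.3 shares (4) with it, and obtains the primal limit from (5) whether or not a minimizer exists.

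### A.2. Connection with Mirror Descent

We have $y^k=\nabla h(x^k)$ and $y^{k+1}=y^k-\varepsilon A'(Ax^k-b)$. So (1) is also mirror descent on $\frac12\|Ax-b\|^2$, and $F(p)$ is, up to a constant, the Bregman distance $D_h(z,x(p))$.

The standard convergence proof does cover limits on the boundary; see [4], or [5, Theorem 3.4] for linear systems with the Shannon entropy. It uses the three-point identity to show that $D_h(z,x^k)$ decreases, and takes for $z$ a cluster point. It then needs two further facts: $D_h(z,x^k)$ tends to zero along the corresponding subsequence, even when $z$ is on the boundary, and $D_h$ controls the Euclidean distance.

In Section 2.3, the single line (5) replaces this last stage and uses only the monotonicity of $g$. Neither $h$ nor $D_h$ has to be introduced.
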